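# How Far Charging-and-Driving Games Extend: A Complexity Trichotomy for Several Grids and Values of Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Electric Vehicles (EV) link road traffic to the electrical grid through the price of charging. Sohet, Hayel, Beaude and Jeandin modeled this link with one grid and one value of time. When their water-filling price is increasing, a Wardrop Equilibrium (WE) is found by convex optimization. This paper determines how far such tractability extends to more vehicle classes and grids, for the standard quartic travel durations. A grid is called regular if its price is increasing and its customers share one value of time. For every fixed collection of classes and grids, an $\varepsilon$-WE, with $\varepsilon$ given in binary, is computable in polynomial time if at most one grid is irregular. Otherwise the problem is CLS-complete if each grid serves a single value of time, and PPAD-complete if not. In particular, two grids with increasing prices give a PPAD-complete problem as soon as each serves two values of time, however close. One such grid already destroys uniqueness. The lower bounds use exponentially small $\varepsilon$ and at most two routes per driver. They need no toll for generic parameters, and only class-dependent per-kilometer tolls otherwise.

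## I. Introduction

### A. Motivation

An operator who designs tolls or electricity fares must predict how drivers respond to them. With EV, this prediction contains a loop: routes determine the charging need, the charging need determines the price, and the price affects the routes.

Sohet *et al.* [1] absorb this loop into a single Beckmann function. They give an exact condition on the nonflexible load for the price to be increasing, in which case the function is convex. They also remark that more vehicle classes could be added, and that charging could take place at several locations with different load profiles.

Both extensions are needed in practice. A city has several local grids, and a delivery van and a commuter on the same grid do not value an hour equally. Neither feature is troublesome alone at fixed prices or with a convex potential. The question is whether their combination remains solvable, by Beckmann's method or by any other.

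### B. Game theory design

The game studied here keeps the travel durations, distance-based consumption, proportional demands and average-cost price of [1]. Each class now has its own value of time and is attached to one energy supplier.

The difficulty comes from a difference in weights. Drivers react to a price according to their consumption *divided by their value of time*, whereas the grid responds to consumption alone. When the price rises, drivers with a low value of time move to a short road and push other drivers onto detours. The weighted consumption falls, but the total consumption may rise and raise the price further.

Two loops of this kind, interacting through ordinary road congestion, turn out to encode any efficiently computable Lipschitz fixed-point problem in the square.

### C. Related works

With fixed prices, different values of time are harmless: dividing each cost by the value of time restores Beckmann's convex program [3], [4]. With a common value of time, several increasing prices are harmless too. The follow-up paper [2] proves uniqueness of total flows and charging needs in such a model, using marginal prices.

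Class-dependent congestion functions can produce multiple equilibria [5]. They also make the WE PPAD-hard to compute [6], even with two commodities on parallel links [7]. These reductions use class-dependent congestion on a growing number of arcs. In the present game, every class has the same travel duration on every arc, and the game becomes convex once two prices are frozen.

PPAD is the complexity class of Brouwer fixed points [8], [9], and PLS is that of local search. Their intersection CLS is the class of gradient descent [10]. Neither PPAD nor CLS is believed to be solvable in polynomial time. CLS-completeness is known for mixed equilibria of atomic congestion games [11], [14] and for Karush–Kuhn–Tucker (KKT) points of quadratic programs [12], even with two negative eigenvalues [13]. The CLS case below is a road-network counterpart of [13]. The PPAD case has no potential function and needs no decreasing cost.

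The proofs borrow three ideas. Geometrically decreasing gate weights, with errors that propagate a gradient backwards, come from [15], [11], [12]. Interpolation on four interleaved grids appears in [12]. Doubling the nodes to represent negative couplings is Gremban's device [16].

The contributions of this paper are:

1. a classification of every fixed collection of classes and grids as polynomial, CLS-complete or PPAD-complete, for quartic travel durations and accuracy given in binary (Theorem 1);
2. a simulation of polynomial programs by networks with at most two routes per driver, on which the lower bounds rest (Prop. 5);
3. a five-arc example showing that the uniqueness result of [1] fails when one grid serves two values of time, even if its price is increasing (Prop. 6).

| Symbol | Meaning |
|---|---|
| $X_s,\ m_s,\ \tau_s$ | Share, consumption per km and value of time of class $s$ |
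| $\mu_s=m_s/\tau_s$ | Price sensitivity of class $s$ |
| $g(s)$ | Supplier of class $s$ |
| $l_a,\ d_a,\ t_{a,s}$ | Length, travel duration and toll of arc $a$ |
| $W_s$ | Total distance driven by class $s$ |
| $L_g,\ \lambda_g$ | Energy need and unit price at supplier $g$ |

*Table I. Notation.*

Sec. II defines the game, and Sec. III describes the prices and states the classification. Secs. IV and V prove the upper and lower bounds. Sec. VI applies the result to the parameters of [1], and Sec. VII concludes.

## II. A multiclass routing game with several grids

**Notations:** "poly" means polynomial in the bit size of the data at hand. The letter $M$ denotes a computable bound of size at most $2^{\mathrm{poly}}$, which may change from line to line.

A *market* is a finite set of classes and suppliers. Class $s$ has positive rational parameters $X_s,m_s,\tau_s$, with $\sum_sX_s=1$, and buys its energy from supplier $g(s)$. Every supplier serves some class. It either charges a constant rational price, as for gasoline, or is a *grid* with the price of Sec. III. The market is fixed throughout.

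The input is a directed graph with Origin-Destination (O-D) demands $D_k$ summing to one. Class $s$ has demand $X_sD_k$ on pair $k$ and may use any path. Each arc has tolls $t_{a,s}\ge0$, a length $l_a>0$, and the Bureau of Public Roads (BPR) duration

$$d_a(x_a)=d_a^0\left[1+\alpha(x_a/C_a)^4\right],\qquad x_a=\sum_sx_{a,s}.$$

Here $d_a^0,C_a>0$, all data are rational, and $\alpha>0$ is fixed. Distances and energy needs are

$$W_s=\sum_al_ax_{a,s},\qquad L_g=\sum_{s:\,g(s)=g}m_sW_s.$$

Expressed in units of time, the cost of path $r$ for class $s$ is

$$c_{r,s}=\sum_{a\in r}\Big(d_a(x_a)+t_{a,s}/\tau_s+l_a\mu_s\lambda_{g(s)}(L_{g(s)})\Big).\tag{1}$$

The game of [1] has one grid, one gasoline supplier and equal $\tau_s$.

**Definition 1.** A feasible path flow is an *$\varepsilon$-WE* if every path used by a class costs it at most $\varepsilon$ more than its cheapest path for the same O-D pair. A WE is a $0$-WE.

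Traffic assignment often uses a gap criterion instead. Let $\mathcal P$ be the polytope of arc flows, indexed by class and O-D pair, that satisfy flow conservation and are bounded by the corresponding demand. If $\mathbf c(\mathbf x)$ is the vector of arc costs in (1), set

$$\mathrm{gap}(\mathbf x)=\max_{\mathbf x'\in\mathcal P}\langle\mathbf c(\mathbf x),\mathbf x-\mathbf x'\rangle.$$

**Proposition 1.** *An $\varepsilon$-WE has gap at most $\varepsilon$. A flow with gap at most $\gamma\le1$ can be turned into an $M\sqrt\gamma$-WE in polynomial time.*

*Proof.* Decompose the flow into paths and cycles. The gap is the flow-weighted sum of the excess costs of the paths and the costs of the cycles. This gives the first claim.

For the second, the cycles carry at most $\gamma/\min_ad_a^0$, and the paths with excess above $\sqrt\gamma$ carry at most $\sqrt\gamma$. Delete the cycles and move the flow of these paths to cheapest paths. Costs are $M$-Lipschitz, so they change by at most $M\sqrt\gamma$. ∎

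## III. Charging prices: regular and irregular grids

A grid has $T$ time slots, positive rational nonflexible loads $\ell_{0,t}$ and cost coefficients $\eta_t$, and an integer exponent $n\ge2$. Following [1], its price is the average cost after optimal scheduling:

$$\lambda(L)=\frac{\mathcal V(L)}{L+\sum_t\ell_{0,t}},\qquad \mathcal V(L)=\min_{\ell_t\ge0,\ \sum_t\ell_t=L}\ \sum_t\eta_t(\ell_{0,t}+\ell_t)^n.$$

By [1, Prop. 1], $\mathcal V$ is $C^1$, strictly convex and piecewise polynomial with algebraic coefficients. Hence $\lambda$ and its primitive can be evaluated to any precision in polynomial time, and $\lambda,\lambda'$ grow at most polynomially.

The derivative $\lambda'$ has the sign of the strictly increasing function $\mathcal V'(L)(L+\sum_t\ell_{0,t})-\mathcal V(L)$. Evaluating at zero gives the *smoothness condition* of [1, Prop. 2]: the price is increasing if and only if

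$$\sum_t\eta_t\ell_{0,t}^n\ \le\ n\Big(\min_t\eta_t\ell_{0,t}^{n-1}\Big)\sum_t\ell_{0,t}.\tag{2}$$

It also follows that, for all small $L>0$, the price is analytic with nonzero slope. This slope is negative when (2) fails.

**Definition 2.** A grid is *homogeneous* if all its classes have the same value of time, denoted $\tau_g$, and *heterogeneous* otherwise. It is *regular* if it is homogeneous and satisfies (2), and *irregular* otherwise. A market is *generic* if the numbers $\mu_s\lambda_{g(s)}(0)$ are pairwise distinct.

**Theorem 1.** *Fix a market. Consider the problem of computing an $\varepsilon$-WE of a given network, with $\varepsilon>0$ given in binary.*

1. *If at most one grid is irregular, the problem is solvable in polynomial time.*
2. *If at least two grids are irregular and every grid is homogeneous, it is CLS-complete.*
3. *If at least two grids are irregular and some grid is heterogeneous, it is PPAD-complete.*

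*Hardness holds on acyclic networks with a single destination, where each O-D pair has at most two paths, each of at most two arcs. No toll is needed in a generic market. In other markets, tolls $t_{a,s}=t_sl_a$ suffice.*

By Prop. 1, the same classification holds for the gap criterion.

## IV. Equilibrium computation through prices

Let $l=1+\sum_al_a$.

**Proposition 2.** *For any fixed market, the problem of Theorem 1 is in PPAD. It is polynomial if at most one grid is irregular, and it is in PLS if every grid is homogeneous. Moreover, a flow with gap at most $\varepsilon$ can always be found in time polynomial in the input size, $l$ and $1/\varepsilon$.*

*Proof.* Let $\Psi$ be a convex function on $\mathcal P$ with $M$-Lipschitz gradient, evaluable to any precision in polynomial time. The ellipsoid method [17] finds $\mathbf x\in\mathcal P$ with $\Psi(\mathbf x)\le\min\Psi+\gamma$ in time polynomial in the size and $\log(1/\gamma)$. For $\gamma\le1$, a step from $\mathbf x$ towards any $\mathbf x'\in\mathcal P$ then shows that

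$$\langle\nabla\Psi(\mathbf x),\mathbf x-\mathbf x'\rangle\le M\sqrt\gamma.\tag{3}$$

*Fixed-point formulation.* Freeze the prices of the irregular grids at a vector $\mathbf p$, and let $p_g$ also denote the constant prices. Choose $\bar p=\mathrm{poly}(l)$ above all attainable prices. For $\kappa>0$, define the convex function

$$\Psi_{\mathbf p}=\sum_a\int_0^{x_a}d_a+\sum_{a,s}\frac{t_{a,s}x_{a,s}}{\tau_s}+\sum_{g\text{ regular}}\frac1{\tau_g}\int_0^{L_g}\lambda_g+\sum_{s}{}'\mu_sp_{g(s)}W_s+\frac\kappa2\sum_sW_s^2.$$

The primed sum runs over the classes not served by a regular grid.

All minimizers have the same distance vector $\mathbf W(\mathbf p)$. Adding the optimality conditions at two price vectors shows that this vector is $O(1/\kappa)$-Lipschitz in $\mathbf p$. A $\gamma$-minimizer determines it within $\sqrt{2\gamma/\kappa}$.

Let $\Pi(\mathbf p)$ be the vector of prices that $\mathbf W(\mathbf p)$ induces on the irregular grids. Then $\Pi$ maps the cube with sides $[0,\bar p]$ into itself. It is $\mathrm{poly}(l)/\kappa$-Lipschitz and computable to any precision in polynomial time. By (3), a sufficiently accurate minimizer of $\Psi_{\mathbf p}$ has gap at most

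$$\mathrm{poly}(l)\big(\kappa+\|\Pi(\mathbf p)-\mathbf p\|\big).$$

By Prop. 1, it therefore suffices to find an approximate fixed point of $\Pi$ for exponentially small $\kappa$. This is a PPAD problem [8]. In dimension one it is solved by bisection, and in dimension zero there is nothing to search. For the last claim, take $\kappa=\varepsilon/\mathrm{poly}(l)$ and try all points of a lattice with mesh $1/\mathrm{poly}(l/\varepsilon)$. The dimension is fixed, so there are polynomially many.

*Homogeneous grids.* Let $\mathcal B$ be the function above with $\kappa=0$ and with every grid treated by the integral term. Then $\nabla\mathcal B=\mathbf c$. Let $\mathbf L$ be the vector of needs of the grids, and choose $R\ge1$ above the Lipschitz constants of the $\lambda_g/\tau_g$. The function

$$H(\mathbf z)=\min_{\mathbf x\in\mathcal P}\ \mathcal B(\mathbf x)+\tfrac R2\|\mathbf L(\mathbf x)-\mathbf z\|^2$$

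is $M$-Lipschitz on a box containing $\mathbf L(\mathcal P)$, and each value is a convex minimization. A $\gamma$-minimizer $\mathbf x$ satisfies

$$H(\mathbf L(\mathbf x))\le H(\mathbf z)+\gamma-\tfrac R2\|\mathbf L(\mathbf x)-\mathbf z\|^2.$$

Run local search on an exponentially fine lattice. Move from $\mathbf z$ to the rounding of $\mathbf L(\mathbf x)$ whenever the computed value of $H$ decreases. At a local optimum, $\|\mathbf L(\mathbf x)-\mathbf z\|$ is as small as required, given enough bits. By (3), so is the gap of $\mathbf x$. The problem is thus in PLS. ∎

Since $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [10], this proves all the upper bounds of Theorem 1.

## V. Road networks that simulate programs

The reductions start from two problems on the square $[-1,1]^2$. In both, the accuracy $\varepsilon$ and a Lipschitz constant $\Lambda$ are given in binary. Functions are given by circuits that can be evaluated in polynomial time.

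- **Brouwer.** Given a $\Lambda$-Lipschitz map $\mathbf b$ of the square into itself, find $\mathbf u$ with $\|\mathbf u-\mathbf b(\mathbf u)\|_\infty\le\varepsilon$. This is PPAD-complete [8], [9].
- **KKT.** Given $f$ and $\nabla f$, both promised to be $\Lambda$-Lipschitz, find $\mathbf u$ such that $u_k>-1$ implies $\partial_kf\le\varepsilon$, and $u_k<1$ implies $\partial_kf\ge-\varepsilon$. This is CLS-complete [10, Thm. 5.1].

The circuits are first replaced by polynomial programs. Route choices are then shown to reproduce small cubic polynomials very accurately. Finally, these elements are assembled into a network.

### A. Polynomial programs

**Definition 3.** A *program* is a sequence $y_1=u_1$, $y_2=u_2$, and $y_i=q_i(y_1,\dots,y_{i-1})$ for $3\le i\le I$. Each $q_i$ is either affine with rational coefficients or the square of an earlier value. The program comes with a bound $\Gamma\ge1$, in binary, on its coefficients and on all $|y_i|$ over the square.

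Products are available through $4ab=(a+b)^2-(a-b)^2$. By the chain rule, the first two derivatives of each $y_i$ are bounded by $M$.

Let $\mathrm{sg}_H$ be the $H$-th iterate of $t\mapsto(3t-t^3)/2$, an odd increasing map of $[-1,1]$ onto itself. With $\epsilon_H=(2/3)^H$ and $0<|t|\le1$,

$$|\mathrm{sg}_H(t)-\operatorname{sign}t|\le\epsilon_H/|t|,\qquad 0\le\mathrm{sg}_H'(t)\le4\epsilon_H/t^2.\tag{4}$$

Indeed, on $(0,1]$ each iteration multiplies $(1-t)/t$ by $(2-t-t^2)/(3-t^2)\le2/3$, which gives the first bound. The iterate is concave on $[0,1]$, so $\mathrm{sg}_H'(t)\le\frac2t(1-\mathrm{sg}_H(t/2))$, which gives the second.

**Proposition 3.** *Given a $\Lambda$-Lipschitz function $f$ as above and $\gamma>0$, one can construct in polynomial time a program whose output satisfies $|F-f|\le\gamma$ on the square. If $\nabla f$ is also given and $\Lambda$-Lipschitz, one can ensure $\|\nabla F-\nabla f\|_\infty\le\gamma$ as well.*

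*Proof.* Let $N=2^d\ge4$. For $b\in\{0,1\}$ and $t\in[-1,1]$, put

$$\psi_b=\frac{\pi(t+2)}4+\frac{b\pi}{2N}\in(0,\pi),\qquad \omega_b=\sin^2(N\psi_b),\qquad c_{b,j}=\cos(2^j\psi_b).$$

Then $\omega_0+\omega_1=1$, $c_{b,j+1}=2c_{b,j}^2-1$ and $\omega_b=1-c_{b,d}^2$. The identity $\sin(N\psi_b)=N\sin\psi_b\prod_{j<d}c_{b,j}$ gives $|c_{b,j}|\ge\sqrt{\omega_b}/N$ for $j<d$. When $\omega_b>0$, the signs of these $d$ numbers form the Gray code of $\lfloor N\psi_b/\pi\rfloor$. They therefore locate $t$ in an interval of length $4/N$.

For each of the four pairs $(b_1,b_2)$, let $\Omega=\omega_{b_1}(u_1)\omega_{b_2}(u_2)$. These weights sum to one, and $\|\nabla\Omega\|=O(N\sqrt\Omega)$.

A polynomial-size Boolean circuit maps the $2d$ signs to the binary digits of an affine function $f_\square$ approximating $f$ on the corresponding cell. In the first case, $f_\square$ is a rounded value of $f$, with error $O(\Lambda/N)$. In the second, it is a rounded tangent plane, with errors $O(\Lambda/N^2)$ in value and $O(\Lambda/N)$ in gradient.

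Replace each NAND gate by $1-aa'$, and recombine the output digits linearly. The result is a polynomial in $\mathbf u$ and the input bits. When the input bits lie in $[0,1]$, so do all gate values. Its first two derivatives are therefore bounded by $M$.

Feed this polynomial the inputs $(1+\mathrm{sg}_H(c_{b,j}))/2$, and call the result $U$. Wherever $\Omega>0$, the bounds (4) give

$$|U-f_\square|\le M\epsilon_H/\sqrt\Omega,\qquad\|\nabla U-\nabla f_\square\|\le M\epsilon_H/\Omega,$$

with $M$ independent of $H$. Set $F=\sum\Omega U$, summing over the four pairs. Then $F-f=\sum\Omega(U-f)$ and, in the second case,

$$\nabla F-\nabla f=\sum\big[\Omega(\nabla U-\nabla f)+(U-f)\nabla\Omega\big].$$

Terms with $\Omega=0$ vanish, so both errors are $O(\Lambda/N)+M\epsilon_H$. Choose $d$, and then $H$, polynomially large.

It remains to remove the four cosines $\cos\psi_b(u_k)$. As a polynomial in $\mathbf u$ and these four numbers, $F$ has all intermediate values bounded by $M$ on $[-1,1]^6$. Its first two derivatives are therefore also bounded by $M$. Replace each cosine by a rational Taylor polynomial of polynomial degree, rescaled slightly to stay in $[-1,1]$. This makes the additional $C^1$ error as small as required. ∎

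### B. Responses of two-route choices

Suppose that flows proportional to $1+v$ and $1-v$ use two BPR arcs with the same quartic coefficient. Up to a constant, their durations differ by a multiple of $(1+v)^4-(1-v)^4=8(v+v^3)$. Let $\varphi$ be the inverse of $v\mapsto v+v^3$. A *response* is a finite sum

$$S(t)=\sum_\nu c_\nu\big[\varphi(v_\nu+v_\nu^3+b_\nu t)-v_\nu\big]$$

with rational $c_\nu,b_\nu>0$ and $v_\nu\in(-1,1)$. It measures the flow that several such choices shift under a cost difference $t$.

**Proposition 4.** *Given $K\ge3$ in unary and $U\ge1$ in binary, there is a computable $\sigma_0=2^{-\mathrm{poly}}$ with the following property. Let $0<\sigma\le\sigma_0$ and $p(t)=p_1t+p_2t^2+p_3t^3$ be rational, with $|p_k|\le\sigma^3$. Then one can construct in polynomial time a response such that, for $|t|\le U$, all its values of $\varphi$ lie in $[-1,1]$ and*

$$|S(t)-t-p(t)|\le\sigma^{K-1}.$$

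*Proof.* Differentiation gives $\varphi^{(k)}(v+v^3)=R_k(v)/(1+3v^2)^{2k-1}$, where

$$R_1=1,\qquad R_{k+1}=(1+3v^2)R_k'-6(2k-1)vR_k.$$

Each $R_k$ has degree below $k$ and integer coefficients of polynomial size.

*Every $\varphi^{(k)}$ with $k\ge2$ takes both signs on $(-2,2)$.* For even $k$, it is odd, analytic and not identically zero. For odd $k$, we show by induction that it takes opposite nonzero signs at $0$ and at some point of $(0,2)$. This holds for $k=3$, since $R_3=90v^2-6$.

The identity $27(v+v^3)^2+4=(1+3v^2)^2(4+3v^2)$ yields $(27t^2+4)\varphi''+27t\varphi'-3\varphi=0$. Hence $f=\pm\varphi^{(k)}$ satisfies

$$(27t^2+4)f''+27(2k+1)tf'+(27k^2-3)f=0.$$

Choose the sign so that $f(0)>0$. Then $f''(0)<0$. At the first positive zero $t_0<2$ of $f$, uniqueness for this equation gives $f'(t_0)<0$. Thus $f''(t_0)>0$, which proves the claim for $k+2$.

Root isolation now supplies rational points $v_k^\pm\in(-1,1)$ of polynomial size with $\pm R_k(v_k^\pm)>0$, for $2\le k\le K$.

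*Any Taylor coefficients of orders $2,\dots,K$ can be prescribed.* Let $Z\ge2$ bound all the numbers $|\varphi^{(j)}|/j!$, $j\le K$, at these points. Let it also bound $k!/|\varphi^{(k)}|$ at the points $v_k^\pm$. Put $R=KZ^2$. Consider the vectors

$$\big(b^j\varphi^{(j)}(v+v^3)/j!\big)_{j=2}^K,\qquad v\in\{v_k^\pm\},\quad b\in\{1,R^2,R^4,\dots,R^{2K^2}\}.$$

Take any nonzero linear form with coefficients $f_j$. Two nonzero numbers $|f_j|b^j$ and $|f_{j'}|b^{j'}$ have their ratio in $(1/R,R)$ for at most one listed $b$. So for some $b$, one term $|f_k|b^k$ is at least $R$ times every other. The form is then negative on the vector given by this $b$ and one of the points $v_k^\pm$.

No closed half-space through the origin contains all the vectors, so they generate $\mathbb R^{K-1}$ as a cone. Linear programming therefore gives responses of polynomial size with

$$S_k^\pm(t)=a_k^\pm t\pm t^k+O(M|t|^{K+1}),\qquad a_k^\pm>0,\quad k=2,3.$$

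The response $S_1=(S_2^++S_2^-)/(a_2^++a_2^-)$ equals $t+O(M|t|^{K+1})$.

*Rescaling.* Choosing each sign as that of $p_k$, set

$$S(t)=\sum_{k=2,3}\frac{|p_k|}{\sigma^k}S_k^\pm(\sigma t)+\frac a\sigma S_1(\sigma t),\qquad a=1+p_1-\sum_{k=2,3}\frac{|p_k|a_k^\pm}{\sigma^{k-1}}.$$

For small $\sigma$, we have $0<a<2$, all arguments of $\varphi$ lie in $[-2,2]$, and the error is at most $M\sigma^K\le\sigma^{K-1}$. ∎

### C. The network

A point $\mathbf u$ of a cube with sides $[-1,1]$ is a *$\gamma$-solution* of a vector field $\Phi$ if, for every $k$,

$$u_k>-1+\gamma\ \Rightarrow\ \Phi_k(\mathbf u)\le\gamma,\qquad u_k<1-\gamma\ \Rightarrow\ \Phi_k(\mathbf u)\ge-\gamma.$$

**Proposition 5.** *Suppose grids 1 and 2 are irregular. Take a program with values $F=y_I$ and $A=y_J$, where $J\ge3$, and rationals $G>0$ and $0<\gamma<1$. One can construct in polynomial time a network of the form stated in Theorem 1, and $\varepsilon>0$, such that every $\varepsilon$-WE yields a $\gamma$-solution of*

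$$\Phi=(\partial_1F,\ \partial_2F)\quad\text{on }[-1,1]^2.$$

*If grid 1 is heterogeneous, the same holds for*

$$\Phi=(\partial_1F-Gu_3,\ \partial_2F,\ A)\quad\text{on }[-1,1]^3.$$

*Proof.* We treat the second field. For the first, omit link 3 below.

Three parameters of polynomial bit size are chosen in order: a small $\sigma$, a large $Q$, and a small $\vartheta$. Bounds written $M$ depend on none of them. Bounds $M_\sigma$ may depend on $\sigma$, and bounds $M_Q$ on $\sigma$ and $Q$. Put

$$w_1=w_2=1,\quad w_i=\sigma^{4(i-2)}\ (i\ge3),\quad\delta=w_I^4,\quad\zeta=w_I^5,\quad\chi=\frac1{2I}.$$

**Step 1: a function that encodes the program.** With $y_i=z_i/w_i$, define

$$E(\mathbf z)=\tfrac12(z_1^2+z_2^2)+\tfrac12\sum_{i\ge3}w_i^2\big(y_i-q_i(\mathbf y)\big)^2.$$

For $(u_1,u_2)$ in the square, let $\mathbf y^0$ be the exact values of the program. Define $\bar y_I=1$ and $\bar y_i=\sum_{j>i}\bar y_j\,\partial_iq_j(\mathbf y^0)$ for $i<I$. The chain rule gives $\bar y_k=\partial_kF$ for $k=1,2$. Set

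$$\hat y_k=u_k+\delta\bar y_k\quad(k=1,2),\qquad\hat y_i=q_i(\hat{\mathbf y})+\delta\bar y_i/w_i^2\quad(i\ge3),\qquad\hat z_i=w_i\hat y_i.$$

By induction, $\|\hat{\mathbf y}-\mathbf y^0\|_\infty\le Mw_I^2\le1$. In particular,

$$\hat z_k=u_k+\delta\,\partial_kF\quad(k=1,2),\qquad\hat z_J=w_J\big(A+O(Mw_I^2)\big).\tag{5}$$

Differentiating $E$ gives

$$\partial_iE(\hat{\mathbf z})=u_i\mathbf 1_{i\le2}+\frac\delta{w_i}\Big(\bar y_i-\sum_{j>i}\bar y_j\,\partial_iq_j(\hat{\mathbf y})\Big)=u_i\mathbf 1_{i\le2}+\frac\delta{w_I}\mathbf 1_{i=I}+O(M\zeta).\tag{6}$$

**Step 2: decomposition into responses.** Call $z_j$ and $z_j\pm z_i$, for $i>j$, the *forms based at $j$*. Expand $E$, using

$$4z_iz_j=(z_j+z_i)^2-(z_j-z_i)^2,\qquad6z_iz_j^2=(z_j+z_i)^3-(z_j-z_i)^3-2z_i^3.$$

Affine gates contribute linear terms and, besides $z_i^2/2$, quadratic terms with coefficients $O(M\sigma^4)$. A gate $y_i=y_j^2$ contributes $z_i^2/2-(w_i/w_j^2)z_iz_j^2+w_i^2z_j^4/(2w_j^4)$, where $w_i/w_j\le\sigma^4$. Hence

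$$E=\tfrac12\|\mathbf z\|^2+\langle\mathbf e,\mathbf z\rangle+\text{const}+\sum_\xi w_j^2P_\xi\big(\xi(\mathbf z)/w_j\big).$$

Here $\xi$ runs over the forms and $j$ is its base. Each $P_\xi$ has terms of degrees 2 to 4 only, with coefficients $O(M\sigma^4)$.

Apply Prop. 4 to $p=P_\xi'/\chi$, with $K=20I$ and $U=2\Gamma+2$. This gives responses $S_\xi$ with error at most $\zeta$. Since $\sum_\xi\xi(\mathbf z)^2=(2I-1)\|\mathbf z\|^2$,

$$\partial_iE(\hat{\mathbf z})=\chi\hat z_i+e_i+\sum_\xi(\partial_i\xi)\,\chi w_jS_\xi\big(\xi(\hat{\mathbf z})/w_j\big)+O(M\zeta).\tag{7}$$

**Step 3: construction.** Fix a small rational length $l_0$, depending only on the market, and put $L_g^0=l_0\sum_{g(s)=g}m_sX_s$. By Sec. III, for $g=1,2$ the price is analytic near $L_g^0$. Its slope $\lambda_g'$ there is nonzero, and negative if the grid is homogeneous. Choose per-kilometer tolls $t_s\ge0$ so that the rates

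$$\rho_s=\mu_s\lambda_{g(s)}(L^0_{g(s)})+t_s/\tau_s$$

are pairwise distinct. In a generic market, $t_s=0$ works for small $l_0$.

Demands and flows below are unnormalized. They are divided at the end by the total demand $\mathcal D$. Time is measured in the unit $\vartheta^2/\mathcal D$. Every duration will be a positive constant plus a positive multiple of the fourth power of the flow. This is a BPR function for a suitable capacity.

The network has a destination $0$, *hubs* $\pm1,\dots,\pm I$, and three *bottlenecks*. Each hub or bottleneck has one arc to $0$. Every O-D pair has its own origin, with one or two access arcs leading to hubs, to bottlenecks, or directly to $0$. The free-flow times of these access arcs let us prescribe the constant term in the cost difference between two routes. Every route has length $l_0$ unless stated otherwise. Let $\pi_h$ be the duration of arc $(h,0)$ minus a reference value specified below, and let $\pi_0=0$.

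*Regulators.* Associate two ordered pairs $(h,h')$ with each form:

| Form | Pairs |
|---|---|
| $z_j+z_i$ | $(j,-i)$ and $(i,-j)$ |
| $z_j-z_i$ | $(j,i)$ and $(-i,-j)$ |
| $z_j$ | $(j,0)$ and $(0,-j)$ |

For each pair and each term $\nu$ of $S_\xi$, create an O-D pair of demand $2c$, where $c=\chi w_jc_\nu$. Write its flows as $c(1-v)$ through $h$ and $c(1+v)$ through $h'$. Choose the access arcs so that, for every class, the second route costs more than the first by

$$\frac{w_j}{b_\nu}\big(v+v^3-v_\nu-v_\nu^3\big)-(\pi_h-\pi_{h'}).\tag{8}$$

*Links.* There are three links, with the following data.

| Link $k$ | Grid | Hub index $i_k$ | Scale $\kappa_k$ |
|---|---|---|---|
| 1 | 1 | $1$ | $1$ |
| 2 | 2 | $2$ | $1$ |
| 3 | 1 | $J$ | $\zeta$ |

Each link has two *marginal classes* $s,s'$ on its grid. They have different values of time if the grid is heterogeneous, and $s=s'$ otherwise. Links 1 and 3 use the same classes. A link consists of its own bottleneck and two O-D pairs.

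- The first pair has demand $2\kappa_k/X_s$. Its *upper* route passes through hub $i_k$ and its *lower* route through the bottleneck. Class $s$ sends $\kappa_k(1+u_k)$ on the upper route, which has length $l_0+\vartheta\theta_k/\mu_s$.
- The second pair has demand $2\kappa_k/X_{s'}$. Its upper route passes through the bottleneck and its lower route through hub $-i_k$. Class $s'$ sends $\kappa_k(1+u_k')$ on the upper route, which has length $l_0+\vartheta\theta_k'/\mu_{s'}$.

For $k=1,2$, choose nonzero constants such that

$$(\theta_k+\theta_k')(\tau_s\theta_k+\tau_{s'}\theta_k')\,\lambda_k'=-2.\tag{9}$$

On a homogeneous grid, take $\theta_k=\theta_k'=(2\tau_s|\lambda_k'|)^{-1/2}$. On a heterogeneous grid, the two brackets are independent linear forms, so (9) is solvable *whatever the sign of $\lambda_k'$*. For link 3, choose

$$\theta_3'=-\theta_3,\qquad(\theta_1+\theta_1')\lambda_1'\,\zeta(\tau_s-\tau_{s'})\theta_3=-2\delta G.\tag{10}$$

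Thus link 3 acts on the price of grid 1, while the effects of that price on its two pairs cancel.

In each of these O-D pairs, *assign* every nonmarginal class to the shorter route if its rate exceeds that of the marginal class, and to the longer route otherwise. Under these assignments, the flow through a bottleneck is $Y=Y_0+\kappa_k(u_k'-u_k)$, with $Y_0\ge2\kappa_k$. Give its arc a constant duration plus

$$\beta_k=\frac{Q(Y^4-Y_0^4)}{\kappa_kY_0^3}.$$

Then $\beta_k$ has the sign of $u_k'-u_k$, and $|\beta_k|\ge Q|u_k'-u_k|$. Give the access arcs of links a congestion delay of at most $1/Q$.

Let $\bar L_g$ be the need when the assignments hold and all $u_k=u_k'=0$. Set the free-flow times so that each marginal class is indifferent at the price $\lambda_g(\bar L_g)$, with $\pi=\beta=0$ and no access delay.

*Hubs.* Define the *excess* $o_h$ of hub $h$ as the sum of the following terms:

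- $c(v-v_\nu)$ for each regulator with second hub $h$, and $-c(v-v_\nu)$ for each regulator with first hub $h$;
- $\kappa_ku_k$ if $h=i_k$, and $-\kappa_ku_k'$ if $h=-i_k$;
- the constant $\pm\big(\frac\delta{w_I}\mathbf 1_{i=I}-e_i\big)$ if $h=\pm i$.

Add a one-route O-D pair through $h$ whose demand makes the flow on $(h,0)$ equal to $Y_h=Q+o_h$ under the assignments. This demand is positive for large $Q$. Choose the arc so that $\pi_h=(Y_h^4-Q^4)/(4\chi Q^3)$. As $|o_h|\le M_\sigma$,

$$\chi\pi_h=o_h+O(M_\sigma/Q).\tag{11}$$

**Step 4: behavior of the links.** Consider an $\varepsilon'$-WE in the chosen time unit, where $\varepsilon'\le\zeta$ and $2\varepsilon'\sum c\le\zeta^2$, the sum running over all regulators.

At every feasible flow, $L_g=L_g^0+O(M_Q\vartheta)$. Consider the first O-D pair of a link and a nonmarginal class $s''$. In the original time unit, its upper route costs more than its lower route by

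$$\frac{\vartheta\theta_k}{\mu_s}(\rho_{s''}-\rho_s)+O(M_Q\vartheta^2).$$

The second pair is analogous. For small $\vartheta$, all nonmarginal classes therefore follow their assignments.

For $g=1,2$, let $p_g=(\mathcal D/\vartheta)\big(\lambda_g(L_g)-\lambda_g(\bar L_g)\big)$. Since $m_s/\mu_s=\tau_s$, Taylor's formula gives

$$p_g=\lambda_g'\sum_{k\text{ on }g}\kappa_k(\tau_s\theta_ku_k+\tau_{s'}\theta_k'u_k')+O(M_Q\vartheta).\tag{12}$$

For the two marginal classes of link $k$ on grid $g$, the upper cost minus the lower cost is respectively

$$\Delta_k=\pi_{i_k}-\beta_k+\theta_kp_g+O(1/Q),\qquad\Delta_k'=\beta_k-\pi_{-i_k}+\theta_k'p_g+O(1/Q).\tag{13}$$

If $u_k'>u_k$, then $u_k<1$, so $\Delta_k\ge-\varepsilon'$ and $\beta_k\le M_\sigma$. If $u_k'<u_k$, then $\Delta_k\le\varepsilon'$ and $-\beta_k\le M_\sigma$. Hence $|u_k-u_k'|\le M_\sigma/Q$.

Choose $Q$, and then $\vartheta$, so that all errors of the forms $M_\sigma/Q$ and $M_Q\vartheta$ are at most $\zeta$. Adding the two equations (13) and using (9), (10) and (12) gives

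$$\begin{aligned}\Delta_1+\Delta_1'&=\pi_1-\pi_{-1}-2u_1-2\delta Gu_3+O(M\zeta),\\ \Delta_2+\Delta_2'&=\pi_2-\pi_{-2}-2u_2+O(M\zeta),\\ \Delta_3+\Delta_3'&=\pi_J-\pi_{-J}+O(M\zeta).\end{aligned}\tag{14}$$

**Step 5: the hubs evaluate the program.** Take $\hat{\mathbf z}$ from Step 1 at the equilibrium values $(u_1,u_2)$. Put $\hat\pi_{\pm i}=\pm\hat z_i$ and $\hat\pi_0=0$. For each regulator, $\hat\pi_h-\hat\pi_{h'}=\xi(\hat{\mathbf z})$. By Prop. 4, expression (8) at $\hat\pi$ vanishes for some $\hat v\in[-1,1]$.

Let $\hat o$ be the excess obtained from these $\hat v$ and the actual link flows. For each pair $(h,h')$ of a form $\xi$, the regulators then shift $\chi w_jS_\xi(\xi(\hat{\mathbf z})/w_j)$ from $h$ to $h'$. Link 3 contributes only $O(\zeta)$. Equations (6) and (7) give $\hat o_h=\chi\hat\pi_h+O(M\zeta)$, and with (11),

$$o-\hat o=\chi(\pi-\hat\pi)+O(M\zeta).$$

At equilibrium, the product of $v-\hat v$ and (8) is at most $2\varepsilon'$. Indeed, a cost difference above $\varepsilon'$ forces $v=-1$, and one below $-\varepsilon'$ forces $v=1$. Subtract the vanishing expression at $(\hat v,\hat\pi)$, multiply by $c$, and sum over the regulators. As $v+v^3$ is increasing, this yields

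$$\langle o-\hat o,\pi-\hat\pi\rangle\le\zeta^2.$$

So $\chi\|\pi-\hat\pi\|^2\le M\zeta\|\pi-\hat\pi\|+\zeta^2$, and therefore $\|\pi-\hat\pi\|\le M\zeta$.

**Step 6: conclusion.** Substituting this estimate and (5) into (14) gives

$$\Delta_k+\Delta_k'=2\delta\big(\Phi_k+O(Mw_I)\big)\quad(k=1,2),\qquad\Delta_3+\Delta_3'=2w_J\big(\Phi_3+O(Mw_I)\big).$$

If $u_k>-1+\gamma$, both marginal classes use their upper routes, so $\Delta_k+\Delta_k'\le2\zeta$. For small $\sigma$, this gives $\Phi_k\le\gamma$. The case $u_k<1-\gamma$ is symmetric.

Finally, demands are rational, but some lengths, free-flow times and capacities are not. Round them to polynomially many bits, so that every path cost changes by less than $\varepsilon'/4$ at every feasible flow. The claim holds with $\varepsilon=\varepsilon'\vartheta^2/(2\mathcal D)$. ∎

### D. Hardness and loss of uniqueness

*Proof of Theorem 1.* Only the lower bounds remain.

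*Case 2.* Given a KKT instance, use Prop. 3 to approximate $\nabla f$ within $\gamma$, and apply Prop. 5 to the first field. In the resulting $\gamma$-solution, move each coordinate within $\gamma$ of the boundary onto the boundary. This gives a KKT point of $f$ with error $O((1+\Lambda)\gamma)$, which suffices for small $\gamma$.

*Case 3.* Let grid 1 be heterogeneous and let grid 2 be another irregular grid. Given a Brouwer instance, take $\gamma=\min(\varepsilon/2,1/4)$. By Prop. 3, construct programs $A_k$ within $\gamma$ of $u_k-b_k(\mathbf u)$, for $k=1,2$. Set

$$A=A_1,\qquad F=(u_2+2)\,\mathrm{sg}_H(A_2/4).$$

Then

$$\partial_2F=\mathrm{sg}_H(A_2/4)+\tfrac14(u_2+2)\,\mathrm{sg}_H'(A_2/4)\,\partial_2A_2.$$

By (4), a polynomially large $H$ ensures the following: whenever $|A_2|\ge\gamma$, the derivative $\partial_2F$ has the sign of $A_2$ and absolute value at least $1/2$. Take $G$ at least $2+2\sup|\partial_1F|$, using the chain-rule bound, and apply Prop. 5 to the second field.

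Consider the resulting $\gamma$-solution. If $A_1>\gamma$, then $u_3\le-1+\gamma$. This gives $\Phi_1>\gamma$, and hence $u_1\le-1+\gamma$. If $A_2>\gamma$, then $\Phi_2\ge1/2$, and hence $u_2\le-1+\gamma$.

For each $k$, therefore, either $A_k\le\gamma$ or $u_k\le-1+\gamma$. Since $b_k\ge-1$, both alternatives imply $u_k-b_k(\mathbf u)\le2\gamma$. By symmetry, $\|\mathbf u-\mathbf b(\mathbf u)\|_\infty\le2\gamma\le\varepsilon$, where $\mathbf u=(u_1,u_2)$. ∎

A single link also shows where the uniqueness result of [1] stops.

**Proposition 6.** *Suppose a market has a heterogeneous grid, whether or not it satisfies (2). Then some network with five arcs and two O-D pairs has two WE with different total arc flows and different charging needs. Tolls are as in Theorem 1.*

*Proof.* Build link 1 alone on this grid, and replace its two routes through hubs by direct arcs to the destination. Take $Q$ large and $\vartheta$ small. As in Step 4, the nonmarginal classes strictly prefer their assignments, and (12) and (13) hold with $\pi=0$.

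The continuous field $(\Delta,\Delta')$ has a variational-inequality solution $(u,u')$ on $[1/2,1]\times[-1,1]$. If $u'>u$, then $\Delta\ge0$. If $u>u'$, then $\Delta'\ge0$. In both cases $\beta$ is bounded independently of $Q$, so $|u-u'|=O(1/Q)$. By (9), $\Delta+\Delta'$ is then close to $-2u$.

If $u=1/2$, both variables would be below 1, which forces $\Delta+\Delta'\ge0$. This is a contradiction. The constraint $u\ge1/2$ is thus inactive, and the solution is a WE.

The symmetric argument gives a WE with $u<-1/2$. The two equilibria have different flows on the direct arcs. Their charging needs differ because $\tau_s\theta+\tau_{s'}\theta'\ne0$. ∎

## VI. Numerical illustration

The hard case includes markets arbitrarily close to the one calibrated in [1]. That calibration has $T=2$, $n=2$, $\eta_t=0.01$ and loads of 16.7 and 25.6 kWh. Condition (2) holds, since $934.25\le1412.82$. At zero charging need, energy costs about 0.044 €/km for EV and 0.09 €/km for gasoline vehicles.

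Take two copies of this grid, each serving two EV classes with the consumption used in [1]. Add gasoline vehicles with a value of time of 10 €/h.

- If all EV value time at 10 €/h, both grids are regular, and a WE is found by convex optimization.
- If one grid serves the values 10.00 and 10.01, Prop. 6 gives multiple equilibria on some network, but the problem remains polynomial.
- If the other grid also serves two values, 10.02 and 10.03, the market is generic. The problem is then PPAD-complete without tolls, for any positive class shares.

The mechanism is visible in these numbers. Suppose the class with value 10.00 drives 1 km less while the class with value 10.01 drives 1.0005 km more. The weighted distance falls, since $1.0005/10.01<1/10$. The charging need nevertheless rises.

## VII. Conclusion

For a fixed market with quartic BPR durations, the complexity of the coupled charging-and-driving game depends on two properties of each grid: the smoothness condition of [1] and the equality of its customers' values of time. One irregular grid can be handled by bisection on its price. With two, no algorithm is polynomial in the input size and $\log(1/\varepsilon)$ unless CLS is solvable in polynomial time. If some grid is also heterogeneous, such an algorithm would solve all of PPAD.

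These are worst-case statements. The hard networks have parameters of exponentially different sizes, and Prop. 2 shows that an inverse-polynomial gap is attainable when lengths are polynomially bounded. Whether the lower bounds persist with a single O-D pair, or with bounded ratios between capacities, is left open.
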